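# Particle Swarm Optimization – Convergence Rate and Trapping at Sparse Minimizers when the Position Coefficient is Below One

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two basic questions about a Particle Swarm Optimization (PSO) algorithm are how fast it approaches a minimizer and which minimizers can hold it. Jiang, Luo and Yang (2007) studied the general algorithm

$$V_i^d(t+1)=\omega V_i^d(t)+c_1r_{1,i}^d(t)\,(P_i^d(t)-X_i^d(t))+c_2r_{2,i}^d(t)\,(G^d(t)-X_i^d(t)),\tag{1}$$

$$X_i^d(t+1)=aX_i^d(t)+bV_i^d(t+1).\tag{2}$$

Here $i\le N$ labels particles, $d\le n$ labels coordinates, and the $r$'s are independent and uniform on $[0,1]$. The points $P_i$ and $G$ are the best positions found by particle $i$ and by the swarm.

With the best positions frozen, they found that the limiting variance is generally positive unless $a=1$ or $\omega=1$, and they recommended $a=1$. Their formula has an exception: it vanishes in a coordinate where the best positions are zero. This suggests a question that does not seem to have been asked. *When the best positions are free to move, what do the zero coordinates of a minimizer do to the algorithm with $a<1$?*

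We take $b=1$, $0<a,\omega<1$, $c_1,c_2>0$ and $c_1+c_2>1$, within their region of convergent variance. The swarm size is arbitrary, no noise is added, and stagnation is not assumed. Let $p$ be a local minimizer with $k$ nonzero coordinates, near which the objective grows like a power of the distance. It may be interior, or it may be a *tip*, where the feasible set touches the coordinate hyperplanes through $p$ as the vertex of a cone does. Section 3 gives precise and more general definitions. We prove the following.

- **Rate.** On almost every run that converges to $p$ without hitting it, the error is $t^{-1/k+o(1)}$ if $k\ge1$, and is geometrically small if $k=0$. The exponent does not depend on the dimension, the swarm size or the parameters.
- **Trapping.** Suppose every other point as good as $p$ uses at least $j\ge1$ coordinates that vanish at $p$. Let $\alpha>2$ be the tail index of the frozen particle. If $k<j\alpha$, a swarm started near $p$ with small velocities converges to $p$ with probability close to one.
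- **Escape.** Assume one further explicit inequality on the parameters. Suppose $p$ is a tip, and an open set of better points contains a point using only $j$ coordinates that vanish at $p$. If $k>j\alpha$, convergence to $p$ without hitting it has probability zero.

Section 2 reviews earlier work and Section 3 proves the three theorems. Section 4 draws consequences for parameter selection, Section 5 treats the usual benchmark functions, and Section 6 concludes.

## 2. Related Works

Clerc and Kennedy (2002) and Trelea (2003) analysed deterministic trajectories. Jiang, Luo and Yang (2007) kept the random numbers. Write

$$C=c_1+c_2,\quad \sigma=a+\omega,\quad \varpi=a\omega,\quad \kappa=(1-a)(1-\omega),\quad \psi=\sigma-\tfrac C2,\quad R=\tfrac{c_1^2+c_2^2}{12}.$$

They showed that $b\neq0$ can be absorbed into $c_1,c_2$, and that the variance is governed by

$$f(\lambda)=\lambda^3-(\psi^2+R-\varpi)\lambda^2+\varpi(\psi^2-R-\varpi)\lambda-\varpi^3 .$$

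By their Theorem 2, for $R>0$ the largest modulus $\lambda_{\max D}$ of a root is below 1 exactly when $|\varpi|<1$ and $f(1)>0$. For $P_i=G=p$, their limiting variance in coordinate $d$ is

$$\frac{(1+\varpi)R}{f(1)}\left(\frac{2\kappa\,p^d}{2\kappa+C}\right)^2 .$$

The factor $p^d$ is our starting point.

Bonyadi and Michalewicz (2016) and Cleghorn and Engelbrecht (2018) replaced stagnation by assumptions on the distributions of the best positions. Their results concern stability rather than the optimization error. Blackwell and Bratton (2008) examined the power-law tails of a stagnant particle. The general theory of such tails is due to Kesten (1973) and Guivarc'h and Le Page (2016).

For moving best positions and $a=1$, Lehre and Witt (2011) studied hitting times and introduced a noisy variant. Schmitt and Wanka (2015) proved convergence to local optima in dimension one, and for a modified algorithm in higher dimension. Huang, Qiu and Riedl (2023) obtained quantitative guarantees for regularized mean-field models. Borghi, Huang and Kim (2026) did so for a discrete-time model without memory and with a noise floor. Bianchi, Dragomir and Yesbay (2026) kept exact memory in a small-step limit with additive noise.

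Bias of heuristics toward the origin is well documented experimentally (Kudela, 2023). We know of no earlier theorem in which the support of the minimizer determines the rate or the traps of PSO. The counting argument in Lemma 1 is standard drift analysis (He & Yao, 2001).

## 3. Stochastic Convergence Analysis of PSO without Stagnation

Throughout, the parameters satisfy

$$b=1,\qquad 0<a,\omega<1,\qquad c_1,c_2>0,\qquad C>1,\qquad f(1)>0.\tag{A}$$

The objective $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has compact sublevel sets. A point is *feasible* if $F$ is finite there. Positions and velocities are not clamped.

Initially $P_i(0)=X_i(0)$ is feasible, and $G(0)$ is the best of these points. After all particles have moved, $P_i$ and $G$ are replaced on strict improvement, with ties between particles broken by index. Thus $G=P_i$ for some $i$, called the *owner*, whose $P_i$ cannot change unless $G$ does.

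We condition on the initial state. The symbol $|\cdot|$ denotes the maximum norm, and $K,c$ are positive constants that may change from line to line.

For one coordinate of one particle, put $Z_t=(X_t,X_{t-1})^T$, where $X_{-1}=(X_0-V_0)/a$, and put $\phi_t=c_1r_{1,t}+c_2r_{2,t}$. Eliminating the velocity gives

$$Z_{t+1}=A(\phi_t)Z_t+(c_1r_{1,t}P_t+c_2r_{2,t}G_t)e_1,\qquad A(\phi)=\begin{pmatrix}\sigma-\phi&-\varpi\\1&0\end{pmatrix}.\tag{3}$$

Let $\Pi_{t,u}=A(\phi_{t-1})\cdots A(\phi_u)$. However the best positions move,

$$|Z_t|\le\|\Pi_{t,u}\|\,|Z_u|+C\sum_{l=u}^{t-1}\|\Pi_{t,l+1}\|\max(|P_l|,|G_l|).\tag{4}$$

Define

$$\Lambda(s)=\lim_{t\to\infty}(E\|\Pi_{t,0}\|^s)^{1/t},\qquad \alpha=\sup\{s>0:\Lambda(s)<1\}.$$

The function $\Lambda$ is finite and log-convex, with $\Lambda(0)=1$. The positive map $M\mapsto E(AMA^T)$ on symmetric matrices has characteristic polynomial $f$, so $\Lambda(2)=\lambda_{\max D}<1$. Hence $2<\alpha\le\infty$. For each $s\in[1,\alpha)$ there is $\rho<1$ with

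$$(E\|\Pi_{t,u}\|^s)^{1/s}\le K\rho^{t-u}.\tag{5}$$

The best positions stay in a compact set, so (4) and (5) give $\sup_tE|Z_t|^2<\infty$.

Now fix a feasible point $p$. Let $S=\{d:p^d\ne0\}$ and $k=|S|$. For $\chi\ge1$ put

$$[y]=\max\Big(\max_{d\in S}|y^d|,\ \max_{d\notin S}|y^d|^{1/\chi}\Big).$$

Let $D_\delta$ multiply the coordinates in $S$ by $\delta$ and the others by $\delta^\chi$. Let $U=\{x:[x-p]\le r_0\}$, with $r_0\le1$ small. On $U$ we have $|x-p|\le[x-p]$.

**Definition.** The point $p$ is a *regular minimizer of type $(q,\chi)$*, where $q>0$, if for some $L\ge1$ all feasible $x\in U$ satisfy

$$L^{-1}[x-p]\le h(x)\le L[x-p],\qquad h(x)=(F(x)-F(p))^{1/q},\tag{6}$$

and one of the following holds.

- *Interior case.* All of $U$ is feasible. We then put $v=0$, $\nu=1$ and $Q=[-1,1]^n$.
- *Tip case.* For some $\gamma>0$, feasible $x\in U$ satisfy $x^d\ge\gamma[x-p]^\chi$ for all $d\notin S$. Also, there is a cube $Q=v+[-\nu,\nu]^n\subset[-1,1]^n$, with $\nu>0$, such that $p+D_\delta Q$ is feasible for $0<\delta\le r_0$.

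A smooth nondegenerate minimizer has type $(2,1)$. A minimizer of a smooth function plus an $\ell_1$ penalty has type $(2,2)$, provided strict complementarity holds and the Hessian is positive definite on the coordinates in $S$. Corollary 2 gives an example of a tip.

Finally, let $\Omega_p$ be the event that the run *converges to $p$ without hitting it*. This means that $G(t)\to p$, that $P_i(t)\to p$ for at least one $i$, and that $G(t)\ne p$ for all $t$.

### 3.1 Analysis of the convergence rate

Let $p$ be a regular minimizer. Call a particle *confined* if it obeys (3) with adapted feasible points $P(t),G(t)\in U$ such that

- $h(G(t))\le h(P(t))$, and $h(P(t))$ is nonincreasing;
- $h(P(t+1))\le h(X(t+1))$ whenever $X(t+1)$ is a feasible point of $U$.

**Lemma 1.** If $r_0$ is small enough, a confined particle satisfies, for $t\ge1$ and $\delta>0$,

$$\Pr(h(P(t))>\delta)\le \frac K{t\delta^k}\quad(k\ge1),\qquad Eh(P(t))\le Ke^{-ct}\quad(k=0).$$

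The constants are uniform over bounded sets of initial states. With the same uniformity, for $0<\beta<1/k$ (where $1/0=\infty$),

$$\Pr\Big(\sup_t\,(t+1)^\beta h(P(t))>B\Big)\to0\quad\text{as }B\to\infty.\tag{7}$$

**Proof.** *Step 1: a density bound.* For $d\in S$ the next position is $x_0+c_1r_1y_1+c_2r_2y_2$, where

$$x_0=\sigma X_t-\varpi X_{t-1},\qquad y_1=P_t-X_t,\qquad y_2=G_t-X_t.$$

Where $y_1y_2\neq0$, its density is jointly continuous in $(x_0,y_1,y_2)$ and the argument. For $(x_0,y_1,y_2)=(0,p^d,p^d)$ the density is positive at $p^d$, because $C>1$. So we can fix $r_0,\varepsilon_0>0$ such that it is at least $c$ on $[p^d-r_0,p^d+r_0]$ whenever $|Z_t^d|\le\varepsilon_0$ and $P,G\in U$.

*Step 2: blocks.* Cut time into blocks of length $m$, to be chosen. Put $\delta_0=Lr_0$. Put $\delta_{u+1}=\delta_u/2$ if $h(P((u+1)m))\le\delta_u/2$, and $\delta_{u+1}=\delta_u$ otherwise. Throughout block $u$ we have $h(P)\le\delta_u$, so $|P^d|,|G^d|\le(L\delta_u)^\chi$ for $d\notin S$. Let

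$$Y_u=\sum_{d\in S}|Z^d_{um}|+\delta_u^{-\chi}\sum_{d\notin S}|Z^d_{um}|.$$

Take $m$ so large that $E\|\Pi_{m,0}\|\le2^{-\chi-1}$. Then (4) and (5) give

$$E(Y_{u+1}\mid\mathcal F_{um})\le Y_u/2+K_0,\tag{8}$$

with $K_0$ independent of $m$. Call block $u$ *good* if $Y_u\le4K_0$, and *bad* otherwise.

*Step 3: a good block halves $\delta=\delta_u$ with conditional probability at least $c_0\delta^k$, for a constant $c_0\in(0,1]$.* Fix $0<\lambda\le1/(2L)$. In the tip case require also $(2L\lambda)^\chi\le c_1\gamma/2$. The box $p+D_{\lambda\delta}Q$ is feasible, lies in $U$, and has $h\le\delta/2$. It suffices to land in it.

The eigenvalues of $A(0)$ are $a$ and $\omega$. So, given $\varepsilon\le\min(\varepsilon_0,1/2)$, we can choose $m$ large and then $\eta$ small with the following property. If all the particle's random numbers in the first $m-1$ steps are at most $\eta$, then afterwards

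$$|Z^d|\le\varepsilon\quad(d\in S),\qquad |Z^d|\le\varepsilon\delta^\chi\quad(d\notin S).$$

This choice of random numbers has probability $\eta^{2n(m-1)}$. If now $h(P)\le\delta/2$, we are done. Otherwise consider the last step, whose coordinates are conditionally independent.

For $d\in S$, Step 1 shows that the coordinate lands in its side of the box with probability at least $2c\lambda\nu\delta$.

For $d\notin S$, put $r^*=0$ in the interior case and $r^*=(\lambda\delta)^\chi v^d/(c_1P^d)$ in the tip case. In the latter, $P^d\ge\gamma(\delta/2L)^\chi$, so $0\le r^*\le1/2$. With probability $\varepsilon^2$ we have $r_1\in[r^*,r^*+\varepsilon]$ and $r_2\le\varepsilon$. The new coordinate then differs from $(\lambda\delta)^\chi v^d$ by at most

$$(\sigma+\varpi+C+CL^\chi)\,\varepsilon\delta^\chi .$$

For a small fixed $\varepsilon$ this is below $\nu(\lambda\delta)^\chi$. Multiplying the probabilities proves the claim.

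*Step 4: counting blocks.* Let $k\ge1$ and $\delta<\delta_0$, and let $\tau$ be the first $u$ with $\delta_u\le\delta$. By Step 3, the expected number of good blocks before $\tau$ is at most

$$\sum_{l\ge0:\ 2^{-l}\delta_0>\delta}c_0^{-1}(2^{-l}\delta_0)^{-k}\le K\delta^{-k}.$$

By (8), the drift of $Y$ is at most $K_0$ on good blocks and at most $-K_0$ on bad ones. Since $Y\ge0$, optional stopping at $\min(\tau,u)$, with $u\to\infty$, gives

$$E\,\#\text{bad}\le Y_0/K_0+E\,\#\text{good}.$$

Hence $E\tau\le K\delta^{-k}$. Since $h(P(t))>\delta$ implies $m\tau>t$, Markov's inequality gives the first bound.

For $k=0$, put $H_u=\delta_u(1+c_0Y_u/(4K_0))$. By Step 3 and (8), the ratio $E(H_{u+1}\mid\mathcal F_{um})/H_u$ is at most $1-c_0/4$ on good blocks. On bad blocks it is at most $(1+3c_0/4)/(1+c_0)$. This gives the second bound.

Finally, (7) follows from a union bound over the times $t=2^l$ and monotonicity. □

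The matching lower bound needs care. A single step can be deterministic, and the updates of the best positions depend on the noise in all coordinates. Looking at three steps at once deals with both difficulties.

**Lemma 2.** Let $k\ge1$. There is $\eta>0$ such that for each $\theta\in(0,1)$, uniformly in $i$, $t\ge3$ and $\delta>0$,

$$\Pr\big(|X_i(t)-p|\le\delta,\ \ |G(u)-p|\le\eta\text{ for }t-3\le u<t\big)\le K\delta^{k\theta}.\tag{9}$$

**Proof.** Fix $d\in S$. On the event in (9), one of the six gaps

$$|P_i^d(u)-X_i^d(u)|,\quad |G^d(u)-X_i^d(u)|\qquad(t-3\le u<t)$$

exceeds $\eta$. Otherwise three consecutive positions lie within $2\eta$ of $p^d$. Since $1-\sigma+\varpi=\kappa$, equation (3) at time $t-2$ would then give

$$\kappa|p^d|\le(2+2\sigma+2\varpi+C)\eta,$$

which is false for small $\eta$.

Condition on the state at time $t-3$. A *pattern* records which best positions are replaced, and by which particle's position, at times $t-2$ and $t-1$. There are finitely many patterns. For each, consider the swarm forced to follow it regardless of $F$. The true swarm agrees with one of these forced swarms, and in each forced swarm the coordinates are independent.

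It therefore suffices to prove the following for a forced swarm and one $d\in S$: the probability that a specified gap exceeds $\eta$ and $|X_i^d(t)-p^d|\le\delta$ is at most $K\delta^\theta$.

Let $r$ be the random number multiplying that gap. The gap does not depend on $r$. The position $X_i^d(t)$ is affine in $r$, with slope $\pm c_l\cdot\text{gap}\cdot J$, where $l\in\{1,2\}$. Here $J$ is a polynomial in the random numbers of the later steps, affine in each of them. Its coefficients do not depend on the state at time $t-3$.

When the later random numbers vanish, $J$ equals $1$, $\sigma$ or $\sigma^2-\varpi$. These are all positive, so $J$ is not the zero polynomial. The elementary bound

$$\int_0^1|J_0+xJ_1|^{-\theta}dx\le K\max(|J_0|,|J_1|)^{-\theta}$$

and induction on the number of variables give $E|J|^{-\theta}<\infty$. Integrating over $r$ first, the probability in question is at most

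$$E\min\Big(1,\frac{2\delta}{c_l\eta|J|}\Big)\le K\delta^\theta.\qquad\square$$

**Theorem 1.** Assume (A), and let $p$ be a regular minimizer of type $(q,\chi)$. Almost surely on $\Omega_p$:

1. If $k\ge1$, then
$$|G(t)-p|=t^{-1/k+o(1)},\qquad F(G(t))-F(p)=t^{-q/k+o(1)},$$
and $G$ changes $t^{o(1)}$ times up to time $t$.
2. If $k=0$, then $|G(t)|=O(e^{-ct})$.

**Proof.** Fix $i$ and $t_0$, and suppose $P_i(t_0),G(t_0)\in U$. Particle $i$ behaves as a confined particle until $P_i$ or $G$ leaves $U$. From that time on, continue a copy of it in which both attractors are the best point of $U$ that it has visited. This copy is confined forever.

On $\Omega_p$, for some pair $(i,t_0)$ no exit occurs. There are countably many pairs, so Lemma 1 and the Borel–Cantelli lemma give part 2. For $k\ge1$, (7) gives $[G(t)-p]\le t^{-1/k+o(1)}$.

Next let $\beta>1/k$, and choose $\theta<1$ with $k\theta\beta>1$. The probabilities (9) with $\delta=t^{-\beta}$ are summable. So on $\Omega_p$ we have $|X_i(u)-p|>u^{-\beta}$ for all $i$ and all large $u$. Now $G(t)=X_i(u)$ for some $i$ and $u\le t$. Moreover $u\to\infty$, because $G(t)\to p$ and $G(t)\ne p$. Hence $|G(t)-p|>t^{-\beta}$ eventually. With (6), this proves both rates.

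Finally, given $\varepsilon>0$, choose $\beta<1/k$ and $\theta<1$ with $k\theta\beta>1-\varepsilon$. Let $I_t$ indicate that the event in (9) holds for some $i$ with $\delta=t^{-\beta}$. On $\Omega_p$, a change of $G$ at a late time $t$ forces $I_t=1$. Since $E\sum_t t^{-\varepsilon}I_t<\infty$, we have $\sum_{t\le T}I_t=O(T^\varepsilon)$ almost surely. □

Exact hits have probability zero if the initial positions have a joint density given the initial velocities. Indeed, under any fixed pattern from time 0, $X_i^d(t)$ is affine in $X_i^d(0)$. The slope is a polynomial in the random numbers with constant term $a^t$, so it is almost surely nonzero.

### 3.2 Analysis of trapping

Let $j$ be the least number of nonzero coordinates outside $S$ among points $x\ne p$ with $F(x)\le F(p)$. Put $j=\infty$ if there is no such point.

Call $p$ a *trap* if for every $\varepsilon>0$ there is $r>0$ with the following property. From every feasible start with $[X_i(0)-p]\le r$ and $|V_i(0)|\le r$ for all $i$, all the $P_i(t)$ converge to $p$ with probability at least $1-\varepsilon$.

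**Theorem 2.** Assume (A). A regular minimizer of type $(q,\chi)$ with $j\ge1$ and $k<\chi j\alpha$ is a trap.

**Proof.** Run a second swarm with the same start and the same random numbers, setting $F=+\infty$ outside $U$. All its particles are confined, so all its best positions converge to $p$. We show that the two swarms are unlikely to separate.

There is $\varepsilon_1>0$ such that every $x\notin U$ with $F(x)\le F(p)+\varepsilon_1$ lies in

$$\mathcal O=\{x:\ |x^d|>\varepsilon_1\text{ for at least }j\text{ indices }d\notin S\}.$$

Otherwise compactness of the sublevel sets would give a limit point contradicting the definition of $j$. For small $r$, all initial values are at most $F(p)+\varepsilon_1$. The swarms then agree unless a particle of the second swarm visits $\mathcal O$. If $j=\infty$, this set is empty and we are done.

Otherwise choose $s\in[2,\alpha)$ and $\beta<1/k$ with $\chi js\beta>1$. By (7), there is $B$, independent of $r$, such that the event

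$$\mathcal E=\{h(P_i(t))\le B(t+1)^{-\beta}\text{ for all }i,t\}$$

has probability at least $1-\varepsilon/2$ in the second swarm. On $\mathcal E$, for $d\notin S$,

$$|P_i^d(t)|,\ |G^d(t)|\le b_t:=\min\big(L^2r,\ LB(t+1)^{-\beta}\big)^\chi .$$

Let $\Xi_i^d(t)$ be the right side of (4) with $u=0$ and with the maxima replaced by the deterministic numbers $b_l$. On $\mathcal E$ it bounds $|X_i^d(t)|$. The variables $\Xi_i^d(t)$ are independent over $d$. By (5) and Minkowski's inequality,

$$(E\,\Xi_i^d(t)^s)^{1/s}\le K\min\big(r,(t+1)^{-\chi\beta}\big),$$

with $K$ independent of $r$. Markov's inequality in $j$ coordinates now gives

$$\Pr(\mathcal E,\ \mathcal O\text{ is visited})\le N2^n\sum_{t\ge0}\Big(K\varepsilon_1^{-1}\min\big(r,(t+1)^{-\chi\beta}\big)\Big)^{js}.$$

Since $\chi js\beta>1$, this tends to zero with $r$ by dominated convergence. □

### 3.3 Analysis of escape

In this subsection we also assume

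$$\sigma(C-\sigma)>(1-\varpi)^2.\tag{B}$$

The matrix $A(0)A(C)$ has determinant $\varpi^2$ and trace $\sigma(\sigma-C)-2\varpi$. Condition (B) says that its characteristic polynomial is negative at $-1$. So it has one eigenvalue below $-1$ and one in $(-1,0)$.

With $P=G=1$, recursion (3) iterates the maps $\Phi_\phi(z)=A(\phi)z+\phi e_1$. By (5) it has a square-integrable stationary solution. Let $\hat Z$ have the stationary law and let $W$ be its first coordinate.

We use the following case of Theorem C of Guivarc'h and Le Page (2016). Consider independent, identically distributed affine maps of $\mathbb R^2$ whose law has compact support in the affine group. Suppose that:

- the maps have no common fixed point;
- their linear parts preserve no finite union of lines;
- some product of the linear parts has a simple dominant eigenvalue;
- the Lyapunov exponent is negative, and $\Lambda(\alpha)=1$ with $\alpha>0$.

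Then, as $u\to\infty$, $u^\alpha\Pr(\hat Z/u\in\cdot)$ converges to a nonzero measure that is homogeneous of degree $-\alpha$. The convergence holds on Borel sets bounded away from 0 whose boundary is null for that measure.

**Lemma 3.** Under (A) and (B), $\alpha<\infty$. For every nonempty open interval $I$ and every $M>0$, there is $c>0$ with

$$\Pr(gW\in I)\ge c|g|^\alpha\qquad(0<|g|\le M).$$

**Proof.** *Support.* The support of $\hat Z$ is closed and invariant under all $\Phi_\phi$ with $0\le\phi\le C$. It contains 0, since the iterates of $\Phi_0$ tend to 0. So it contains every point reachable from 0.

The sets reachable in $m$ steps are connected, and they increase with $m$ because $\Phi_0(0)=0$. Their union contains the non-collinear points $0$, $(C,0)$ and $(\sigma C,C)$. One of these is off the stable line of $\Phi_0\circ\Phi_C$. The first coordinates of its iterates are unbounded above and below, because the unstable eigenvalue is below $-1$ and $e_2$ is not an eigenvector. By connectedness, $W$ has support $\mathbb R$.

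*Tails.* Matrices near $A(0)A(C)$ preserve and uniformly expand a double cone about its unstable direction. Hence $\Lambda(s)\to\infty$, so $\alpha<\infty$ and $\Lambda(\alpha)=1$. The Lyapunov exponent is at most $\frac12\log\Lambda(2)<0$. The only fixed point of $\Phi_0$ is 0, which $\Phi_C$ moves. A line other than $\mathbb Re_2$ has infinitely many images under the $A(\phi)$, and $\mathbb Re_2$ is sent to $\mathbb Re_1$. So the quoted theorem applies.

The lines $z_1=\pm1$ are null by homogeneity, and therefore $u^\alpha\Pr(\pm W>u)\to c_\pm$. Both coordinates of $\hat Z$ have the law of $W$, so $c_++c_->0$.

Suppose $c_-=0$. By (B) we can choose $\eta>0$ with $\sigma+3\eta<C$. In the stationary sequence, the event

$$\{W_t>u,\ \ W_{t-1}\ge-\eta u,\ \ \phi_t>\sigma+3\eta\}$$

has probability at least $cu^{-\alpha}$ for large $u$. It forces $W_{t+1}<-\eta u$, which contradicts $c_-=0$. Reversing signs excludes $c_+=0$.

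Shrink $I$ to a bounded interval whose closure avoids 0. Then $|g|^{-\alpha}\Pr(gW\in I)$ has a positive limit as $g\to0$ from either side. For $g\neq0$ it is positive and lower semicontinuous. This proves the bound. □

**Theorem 3.** Assume (A) and (B), and let $p$ be a regular minimizer of type $(q,\chi)$. Suppose $F<F(p)$ on a neighbourhood of a point $z$ that has $j'$ nonzero coordinates outside $S$. Suppose also that $p$ is a tip or $j'=0$. If $k>\chi j'\alpha$, then $\Pr(\Omega_p)=0$ for every initial state.

**Proof.** We show that on $\Omega_p$ the point $G$ would change more often than Theorem 1 allows.

Choose $\beta>1/k$ with $\xi:=\chi j'\alpha\beta<1$. For $T=2^l$ and $\ell=l^2$, take $M_T=\lfloor T/\ell\rfloor$ consecutive windows of length $\ell$ in $[T,2T]$. Call the window starting at $t$ *admissible* if

$$(2T)^{-\beta}\le[G(t)-p]\le T^{-1/(2k)}$$

and $|Z_t|\le2T$ for every particle and coordinate. By Theorem 1 and the bound on second moments, almost surely on $\Omega_p$ all windows are admissible for large $l$.

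Condition on the start of an admissible window, and write $g=G(t)$. Run a copy of the owner, with the same random numbers and with both attractors frozen at $g$. The coordinates of this copy are independent.

Compare its coordinate $d$ with the solution started from $g^d\hat Z$, where $\hat Z$ is independent of everything else. By (5), its final position differs from a variable with the law of $g^dW$ by an error of mean at most $KT\rho^\ell$. This is smaller than every power of $1/T$.

Fix an open cube centred at $z$ on which $F<F(p)$. For large $T$, the variable $g^dW$ falls in the middle half of the $d$-th side of this cube with probability at least

- $c$, if $d\in S$, by Lemma 3;
- $cT^{-\chi\beta\alpha}$, if $d\notin S$ and $z^d\ne0$, by Lemma 3 and the tip inequality;
- $1/2$, if $d\notin S$ and $z^d=0$, because $g^d$ is small.

So the copy ends in the cube with probability at least $\pi_T=cT^{-\xi}$. When it does, $G$ changes during the window. Otherwise the owner would agree with its copy and find a value below $F(p)\le F(g)$.

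Hence the number of windows that are inadmissible or contain a change of $G$ stochastically dominates a binomial variable with parameters $M_T$ and $\pi_T$. By Chebyshev's inequality and Borel–Cantelli, almost surely this number is eventually at least $M_T\pi_T/2=T^{1-\xi-o(1)}$. On $\Omega_p$, Theorem 1 allows only $T^{o(1)}$ changes. □

## 4. Parameter Selection Guidelines

Theorem 1 supports the concern of Jiang, Luo and Yang about fine tuning. At a regular minimizer with no zero coordinate, every choice satisfying (A) has the exponent $1/n$ of pure random search, however close $a$ is to 1. At a sparse minimizer, $k$ replaces $n$, although the algorithm is not told the support. For convex objectives, convergence itself can be guaranteed.

**Corollary 1.** Assume (A). Let $F$ be finite and convex, with a regular minimizer $p$. Suppose

$$F(G(0))<\min\{F(x):x^d=0\}\quad\text{for each }d\in S.$$

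Then $G(t)\to p$ almost surely, and the rates of Theorem 1 hold unless $p$ is hit exactly.

**Proof.** Write $s\circ x$ for the coordinatewise product, and put

$$\Delta(x)=F(x)-\min_{s\in[0,C]^n}F(s\circ x).$$

This function is continuous. If $F(x)\le F(G(0))$, the coordinates of $x$ in $S$ are nonzero. Since $C>1$, the point $x+\varepsilon(p-x)$ then has the form $s\circ x$ for small $\varepsilon$. By convexity, $\Delta(x)>0$ unless $x=p$. So if $\lim F(G(t))>F(p)$, compactness gives a rational $\varepsilon>0$ with $\Delta(G(t))\ge\varepsilon$ for all $t$.

By Fatou's lemma, almost surely some integer bounds all the $|Z_t|$ at infinitely many times. Fix this integer and $\varepsilon$. From each such time, the following happens within a fixed number of steps, with probability bounded below. First all particles drift close to the origin, as in Step 3 of Lemma 1. Then the owner draws each $\phi^d$ close to the optimal $s^d$, and so lowers $F(G)$ by at least $\Delta(G)-\varepsilon/2$.

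By the conditional Borel–Cantelli lemma this happens infinitely often. Since $F$ is bounded below, this rules out $\Delta(G(t))\ge\varepsilon$ for all $t$. Thus $G(t)\to p$. Some particle is the owner infinitely often, and its $P_i$ also tends to $p$. □

For trapping, the relevant quantity is $\alpha$, and $\lambda_{\max D}<1$ forces $\alpha>2$. So no tuning within (A), and no swarm size, removes a trap with $j\ge1$ and $k\le2\chi j$. The next result uses the values of $\omega,c_1,c_2$ suggested by Jiang, Luo and Yang.

**Corollary 2.** Let $\omega=0.715$, $c_1=c_2=1.7$, $a=0.985$ and $b=1$. Let the feasible set be a full-dimensional convex polytope in $\{x^n\ge0\}$. Suppose it meets $\{x^n=0\}$ only at a vertex $p$, whose other coordinates are nonzero. Let $F$ be continuous on the polytope, with $F(x)-F(p)\asymp|x-p|^q$ near $p$, and suppose $p$ is not a global minimizer. Then $p$ is a trap if $n\le3$, and $\Pr(\Omega_p)=0$ if $n\ge4$.

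**Proof.** Here $p$ is a tip with $\chi=1$, $k=n-1$ and $j=j'=1$. We have $\psi=0$, $\varpi=0.704275$ and $R=2.89/6$. Thus $f(1)=(1+\varpi)(1-\varpi^2-R)>0$, and (B) holds. By Theorems 2 and 3, it remains to show that $\alpha<3$.

The homogeneous recursion is $x_{t+1}=\zeta_tx_t-\varpi x_{t-1}$, where $\zeta_t$ is symmetric with variance $R$. Start it at a nonzero vector, and put $u_t=E|x_t|^3$ and $w_t=E(x_t^2|x_{t-1}|)$. The inequality

$$\tfrac12(|y+z|^3+|y-z|^3)\ge|y|^3+3|y|z^2$$

and Jensen's inequality give, respectively,

$$u_{t+1}\ge\varpi^3u_{t-1}+3\varpi Rw_t,\qquad w_{t+1}=Ru_t+\varpi^2E(x_{t-1}^2|x_t|)\ge Ru_t+\varpi^3w_{t-1}.$$

So $y_t=u_t+\sqrt{3\varpi}\,w_t$ satisfies $y_{t+1}\ge\sqrt{3\varpi}R\,y_t+\varpi^3y_{t-1}$. The two coefficients exceed $0.70$ and $0.34$, so $y_t$ grows exponentially. Hence $\Lambda(3)>1$ and $\alpha<3$. □

## 5. Performance Comparison

Table 1 applies Theorem 1 to the five benchmark functions used by Jiang, Luo and Yang, each set to $+\infty$ outside its usual box. The entries are proved rates for $F(G(t))-\min F$ under (A), not measurements. They hold almost surely on runs in which $G(t)$ converges to the global minimizer without hitting it. Since that minimizer is unique, such runs belong to $\Omega_p$.

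| Function | Type | Usual position of the minimizer | Minimizer translated to have $k\ge1$ nonzero coordinates |
|---|---|---|---|
| Ackley | $(1,1)$ | $O(e^{-ct})$ | $t^{-1/k+o(1)}$ |
| Griewank, Rastrigin, Sphere | $(2,1)$ | $O(e^{-ct})$ | $t^{-2/k+o(1)}$ |
| Rosenbrock | $(2,1)$ | $t^{-2/n+o(1)}$ | $t^{-2/k+o(1)}$ |

Table 1. Asymptotic error on the benchmark functions

Four of the five functions have their minimizer at the origin, so they conceal the polynomial slowdown. Translating a single coordinate exposes it.

## 6. Conclusion

For PSO with parameters satisfying (A), the convergence exponent at a regular minimizer is the reciprocal of its number of nonzero coordinates. The minimizer is a trap when $j\ge1$ and $k<\chi j\alpha$. Under (B) this threshold is sharp at tips, provided $j$ is attained in an open set of better points.

The results concern exponents, and the constants in the proofs can be very large in high dimension. The equality case $k=\chi j\alpha$ is not settled. Nor is escape from interior minimizers with $j\ge1$ and $k>\chi j\alpha$, where no constraint prevents the vanishing coordinates from shrinking faster than the upper bound proved here.
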